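\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\hS}{\widehat S}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hT}{\widehat\theta}

\begin{document}

\title{The Exact Form of Greenwood's Formula:\\ Finite-Sample Bias and Its Unique Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard errors of survival probabilities are routinely taken from Greenwood's formula, a first-order approximation. We derive its finite-sample counterpart by replacing Greenwood's sum with a product. Under i.i.d.\ censoring, the expectation of the new estimator never exceeds the variance of the Kaplan--Meier estimator. It never falls below that variance once the estimator is redefined on samples with fewer than two subjects left at risk. These two properties determine the formula on all other samples. Its relative bias is $O(\mu^2e^{-\mu})$ uniformly over all distributions, where $\mu$ is the expected number left at risk. Greenwood's estimator has a downward relative bias of at least $1/n$, and of about $1/\mu$ in the worst case. We also prove that Greenwood's estimator underestimates the variance at every sample size for arbitrary censoring times independent of the lifetimes, whether fixed, heterogeneous or mutually dependent. Under i.i.d.\ censoring, the construction extends to cumulative incidence functions and to every bounded $U$-statistic, including the variance of restricted survival times. Ties are allowed throughout.
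\end{abstract}

\section{Introduction}

Comparisons of outcome variability between trial arms are used to look for heterogeneity of treatment effects. Such analyses combine variance estimates from many studies, and a systematic error in these estimates does not average out. With this application in mind, \citet{Rod24,Rod26} determined the first-order sampling variability of Greenwood's variance estimator and constructed an estimator of it. The present article concerns the systematic error of Greenwood's estimator. It also treats the variability of the survival times themselves, which \citet{Rod24} leaves for future work.

The large-sample theory of the Kaplan--Meier estimator \citep{KM58} and of Greenwood's formula \citep{Gre26} is classical \citep{Gill80,ABGK93}. Less is known at a fixed sample size. \citet{CHL82} computed exact moments of the Kaplan--Meier estimator when the failure and censoring hazards are proportional, and \citet{Klein91} studied small-sample moments of its variance estimators. The tendency of Greenwood's formula to be too small prompted the alternatives of \citet{Peto77} and \citet{Bor05}; see \citet{Fay26} for a recent account. The closest earlier theorem is that of \citet{Wang08}, who established strict underestimation for discrete failure times. We rely here on the published abstract of that paper, and claim no priority for the sign of the bias as such.

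Without censoring, the bias is removed by dividing by $n-1$ instead of $n$. What is the corresponding correction under censoring, and how far is Greenwood's formula from it?

In the usual notation, the answer is
\begin{equation}\label{eq:V}
\boxed{\;\hV=\hS^2\Bigg[1-\prod_{j:t_j\le t}\bigg\{1-\frac{d_j}{(n_j-1)(n_j-d_j)}\bigg\}\Bigg].\;}
\end{equation}
No statistic is unbiased for $\Var\hS$ in every censoring model. Formula \eqref{eq:V} is exact in the sense in which the Kaplan--Meier estimator is unbiased: its bias is bounded by the probability that the risk set runs out, which here means that fewer than two subjects remain. We show that it is the only such formula, determine the sign of its residual bias, and bound that bias uniformly. As a consequence, $E\hG\le(1-1/n)\Var\hS$ for Greenwood's estimator $\hG$ under i.i.d.\ censoring, with equality only in the binomial case. The same inequality holds for competing risks. A separate argument gives $E\hG\le\Var\hS$ for every fixed set of censoring times, such as that produced by the entry dates of a trial.

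Several ingredients are borrowed. A square minus an unbiased estimator of the squared mean estimates the variance of a product of independent factors \citep{Goodman60}, and is used for particle filters by \citet{LW18}. Formula \eqref{eq:V} is what that device suggests if the risk sets are treated as fixed. The work here lies in handling risk sets that are random and can empty. For this we combine redistribution to the right \citep{Efron67} with a coupling of record sequences, in the spirit of Ignatov's theorem \citep{GR84}. The uniqueness proof adapts the polynomial argument of \citet{Halmos46}.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} states the exact formula and its extensions. Section~\ref{sec:records} develops the record framework, from which Section~\ref{sec:derivation} derives these results. Section~\ref{sec:full} treats arbitrary censoring times and the size of the bias. Section~\ref{sec:discussion} discusses the scope of the results, and the Appendix contains two longer calculations.

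\section{Setup, Notation, and Assumptions}\label{sec:setup}

\subsection{Observed data}

Fix $t\in(0,\infty)$ and $n\ge2$; the time argument is usually suppressed. Subject $i$ has lifetime $T_i$ and censoring time $C_i$, both in $[0,\infty]$, and $S=P(T_i>t)$. The subject is
\begin{itemize}[nosep]
\item a \emph{failure} if $T_i\le C_i\wedge t$;
\item a \emph{loss} if $C_i<T_i\wedge t$;
\item a \emph{survivor} otherwise, that is, if $T_i>t$ and $C_i\ge t$.
\end{itemize}
The data consist of this status and of $X_i=T_i\wedge C_i\wedge t$. Let $R$ be the number of survivors.

\subsection{Kaplan--Meier and Greenwood quantities}

Let $t_1<t_2<\cdots$ be the distinct observed failure times up to $t$, with $d_j$ failures among $n_j$ subjects at risk. Define
\begin{gather*}
\hS=\prod_j\Big(1-\frac{d_j}{n_j}\Big),\qquad
\hH=\sum_j\frac{d_j}{n_j(n_j-d_j)},\qquad \hG=\hS^2\hH,\\
\hU=\prod_j\frac{(n_j-d_j)(n_j-d_j-1)}{n_j(n_j-1)},\qquad
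\hV=\hS^2-\hU,\qquad \hV^+=\hS^2-\hU\,\mathbf 1\{R\ge2\}.
\end{gather*}
If $\hS>0$, all denominators are positive and $\hV$ equals \eqref{eq:V}. If $\hS=0$, set $\hH=\hU=0$. Note that $\hV^+=\hV$ whenever $R\ge2$.

\subsection{Ranks and ties}\label{sec:ranks}

Order the subjects by $X_i$. At a tied time, put failures first, and break the remaining ties by independent uniform variables $\zeta_i$. The \emph{last} subject has rank $1$ and the first has rank $n$, so the survivors have ranks $1,\dots,R$. Let $\mathcal F$ be the set of ranks of failures. Those at $t_j$ have ranks $n_j-d_j+1,\dots,n_j$, and telescoping gives
\begin{equation}\label{eq:rank}
\hS=\prod_{m\in\mathcal F}\Big(1-\frac1m\Big),\qquad
\hU=\prod_{m\in\mathcal F}\Big(1-\frac2m\Big)_+,\qquad
\hH=\sum_{m\in\mathcal F}\frac1{m(m-1)}\quad(\hS>0).
\end{equation}

\subsection{General outcomes}

A failure may carry an observed mark $M_i$, such as its cause. The \emph{outcome} $O_i$ is $(T_i,M_i)$ if $T_i\le t$ and a fixed symbol $\partial$ otherwise. It is observed unless the subject is a loss. A second symbol $*$ carries the mass that the product-limit estimator leaves unassigned when the last subject is a loss. Let $O_{(m)}$ be the outcome at rank $m$. Put $\delta_m=0$ if that subject is a loss and $\delta_m=1$ otherwise.

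For a bounded measurable function $\varphi$ on the outcomes and $*$, write $\theta=E\varphi(O_1)$ and $\varphi_m=\varphi(O_{(m)})$. The product-limit estimator of $\theta$ is $\hT=\theta_n$, where
\[
\theta_0=\varphi(*),\qquad \theta_m=\theta_{m-1}+\delta_m(\varphi_m-\theta_{m-1})/m .
\]
The indicator of $\{\partial,*\}$ gives $\hS$. The indicator of failure from a given cause gives the Aalen--Johansen estimator of cumulative incidence. Define
\begin{align}
\hG_\varphi&=\sum_{m=2}^n\delta_m\,\frac{m-1}{m^3}\,(\varphi_m-\theta_{m-1})^2\prod_{l>m}\Big(1-\frac{\delta_l}{l}\Big)^2,\label{eq:Gphi}\\
\hV_\varphi&=\sum_{m=2}^n\delta_m\,\frac1{m^2}\,(\varphi_m-\theta_{m-1})^2\prod_{l>m}\Big(1-\frac{2\delta_l}{l}\Big).\label{eq:Vphi}
\end{align}

Here $\hG_\varphi$ is the usual Greenwood-type, or Delta-method, estimator. Indeed, the data at $t_j$ enter $\hT$ through $\hS(t_j-)$ times the mean of $n_j$ numbers: the $d_j$ observed values of $\varphi$, and $n_j-d_j$ copies of $\theta_{n_j-d_j}$. Appending $\varphi_m$ to $m-1$ numbers with mean $\theta_{m-1}$ raises their sum of squared deviations by $(m-1)(\varphi_m-\theta_{m-1})^2/m$. The terms of \eqref{eq:Gphi} at $t_j$ therefore add up to $\hS(t_j-)^2/n_j^2$ times the sum of squared deviations of those $n_j$ numbers, which is the multinomial plug-in variance. In particular, $\hG_\varphi=\hG$ when $\hT=\hS$.

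For a bounded measurable symmetric kernel $\psi$ of $k$ arguments, define $U_m[\psi]$ as follows. If $k=0$, it is the constant $\psi$. Otherwise, $U_0[\psi]=\psi(*,\dots,*)$, $U_m[\psi]=U_{m-1}[\psi]$ if $\delta_m=0$, and
\begin{equation}\label{eq:Urec}
U_m[\psi]=\Big(1-\frac km\Big)_+U_{m-1}[\psi]+\Big(\frac km\wedge1\Big)\,U_{m-1}[\psi(O_{(m)},\cdot)]\qquad\text{if }\delta_m=1 .
\end{equation}
Applying \eqref{eq:Urec} twice shows that exchanging two adjacent failures leaves $U_n[\psi]$ unchanged, so the tie-breaking is immaterial. We have $U_n[\varphi]=\hT$. In the Kaplan--Meier case $U_n[\varphi\otimes\varphi]=\hU$, by \eqref{eq:rank}.

\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item \textbf{Independent censoring.} The pairs $(T_i,M_i)$ are i.i.d., and the vector $(C_1,\dots,C_n)$ is independent of them.
\item \textbf{Random censorship.} The $C_i$ are i.i.d.
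\end{enumerate}
Under (A2), let $y$ be the probability of being a survivor, and put $\mu=ny=ER$. Neither continuity nor $y>0$ is assumed. A statistic is called symmetric if it does not depend on the labels of the subjects. We repeatedly use Chebyshev's association inequality: two functions of one real random variable that are monotone in the same direction have nonnegative covariance.

\section{Exact Variance Formula for the Kaplan--Meier Estimator}\label{sec:main}

\begin{theorem}[Exact form of Greenwood's formula]\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}[label=(\alph*)]
\item In every sample,
\[
\frac n{n-1}\,\hG\le\hV\le\Big(1+\frac1{R\vee1}\Big)\hG .
\]
\item For every $n\ge2$ and all lifetime and censoring distributions,
\begin{equation}\label{eq:bracket}
\boxed{\;\frac n{n-1}\,E\hG\le E\hV\le\Var\hS\le E(\hS-S)^2\le E\hV^+.\;}
\end{equation}
In particular, $0\le\Var\hS-E\hV\le P(R\le1)$.
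\item Equality $E\hG=(1-1/n)\Var\hS$ holds if and only if almost surely no loss precedes a failure.
\item Fix $n$. If a symmetric statistic $W$ satisfies $|EW-\Var\hS|\le cP(R\le1)$ for some constant $c$ and all distributions, then $W=\hV$ in every sample with $R\ge2$. No statistic satisfies this with $c=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Competing risks and higher-order functionals]\label{thm:general}
Assume (A1) and (A2), and let $\varphi$ and $\psi$ take values in $[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item We have $|E\hV_\varphi-\Var\hT|\le4P(R\le1)$. If $\varphi$ takes only the values $0$ and $1$, then
\[
\frac n{n-1}\,E\hG_\varphi\le E\hV_\varphi\le\Var\hT\le E\hV_\varphi+P(R\le1).
\]
\item Let $\Psi$ be the expectation of $\psi$ at $k$ independent outcomes. Then
\[
|EU_n[\psi]-\Psi|\le P(R<k).
\]
Any symmetric statistic whose bias for $\Psi$ is bounded by a constant multiple of $P(R<k)$ for all distributions equals $U_n[\psi]$ whenever $R\ge k$.
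\item Let $\psi^{(2)}$ be the symmetrization of $\psi\otimes\psi$. Then $U_n[\psi]^2-U_n[\psi^{(2)}]$ estimates $\Var U_n[\psi]$ with absolute bias at most $3P(R<2k)$.
\end{enumerate}
\end{theorem}

\begin{remark}[No-censoring check]
Without censoring, $\hU=R(R-1)/\{n(n-1)\}$ and $\hV=\hV^+=\hS(1-\hS)/(n-1)$. All inequalities in \eqref{eq:bracket} are then equalities. For $k\le n$, $U_n[\psi]$ is the ordinary $U$-statistic.
\end{remark}

\begin{remark}[Variability of survival times]
Take $\varphi=T\wedge t$, with $\varphi(*)=t$, and $\psi(o,o')=\{\varphi(o)-\varphi(o')\}^2/2$, so that $\Psi=\Var(T\wedge t)$. After rescaling, uniqueness in (b) gives $U_n[\psi]=U_n[\varphi^2]-U_n[\varphi\otimes\varphi]$ on $\{R\ge2\}$. By Lemma~\ref{lem:path} below, this is the variance of $T\wedge t$ under the Kaplan--Meier distribution plus $\hV_\varphi$. Part (c) estimates its sampling variance. Both inputs of a variability meta-regression are thus available with exponentially small bias. The Kaplan--Meier $U$-statistics of \citet{FR20} are different: they use normalized products of Kaplan--Meier weights.
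\end{remark}

\section{Record Framework}\label{sec:records}

Assume (A1) and (A2) in this section and the next. Let $Z_i$ consist of the data on subject $i$ and of $\zeta_i$. Let $\xi_i$ be the probability, given $Z_i$, that a new independent subject precedes subject $i$ in the order of Section~\ref{sec:ranks}. That order has no atoms. Hence the $\xi_i$ are i.i.d.\ uniform on $(0,1)$ and almost surely reproduce the order.

\subsection{Token representation}

Read the subjects in the order of their labels $1,\dots,n$, using $k$ tokens that start at position $0$. At step $i$, subject $i$ is offered to the unfinished token with the lowest position, ties being resolved by token index. If $\xi_i$ exceeds that position, the token moves to $\xi_i$. If in addition the subject is not a loss, the token is finished and receives the outcome $O_i$. Tokens still unfinished after step $n$ receive $*$. Denote the results by $\Omega_1,\dots,\Omega_k$.

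\begin{lemma}\label{lem:RB}
The conditional expectation of $\psi(\Omega_1,\dots,\Omega_k)$ given the ranked sample is $U_n[\psi]$. If $R\ge k$, all tokens finish.
\end{lemma}

\begin{proof}
We use induction on the sample size, for all $k$ at once; size $0$ is trivial. Given the ranked sample, the reading order is uniformly random. The subject of rank $n$ is read at a uniform step $I$, independently of the relative order of the others. The first $k\wedge n$ subjects read are taken by distinct tokens.

If $I>k$, the subject of rank $n$ moves no token and can be deleted from the list. If $I\le k$ and it is a loss, its token takes subject $k+1$, if there is one. Up to relabelling the tokens, the result is again that of the shortened list. If $I\le k$ and it is not a loss, one token receives $O_{(n)}$, and the other $k-1$ tokens run through the shortened list. Since $P(I\le k)=(k/n)\wedge1$, this is the recursion defining $U_n$.

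Finally, survivors follow all losses, so each survivor finishes a token as long as one is unfinished.
\end{proof}

\subsection{Independent record chains}

A \emph{record chain} starts with a copy of $Z_1$. From a loss $z$, it moves to a new copy conditioned to follow $z$. It stops at the first element that is not a loss.

\begin{lemma}\label{lem:chain}
For a measurable set $A$ of outcomes, the probability that the chain stops with an outcome in $A$ is at most $P(O_1\in A)$. If $y>0$, the chain stops almost surely and equality holds.
\end{lemma}

\begin{proof}
Put $g(z)=P(O\in A\mid Z=z)$ for a generic subject. If $z$ is not a loss, $g(z)$ is the indicator that its outcome lies in $A$. If $z$ is a loss at time $c$ with tie-breaker $\zeta_0$, independence gives $g(z)=P(O\in A\mid T>c)$. A new subject follows $z$ exactly when
\[
T>c\qquad\text{and}\qquad \{C>c\}\cup\{C=c,\ \zeta>\zeta_0\}\text{ occurs}.
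\]
The second event is independent of $(T,M)$, so $E\{g(Z)\mid Z\text{ follows }z\}=g(z)$. Thus $g$ along the stopped chain is a $[0,1]$-valued martingale with mean $P(O\in A)$, which gives the inequality. If $y>0$, every move stops the chain with probability at least $y$, and bounded convergence gives equality.
\end{proof}

The token process can be realized as follows. Give each token its own independent record chain, and let $W_1,\dots,W_n$ be further independent uniform variables. At step $i$, the unfinished token with the lowest position advances to the next element of its chain if $W_i$ exceeds that position. In both descriptions, given the past, this token moves from position $x$ with probability $1-x$, and then lands on a copy of $Z$ conditioned on $\xi>x$. The two token processes therefore have the same law.

\begin{lemma}[Positive dependence]\label{lem:pos}
Suppose $0\le\varphi\le\varphi(*)$, and let $\beta_N$ be the value of $E\hT$ at sample size $N$. Then $\beta_{n-1}\ge\beta_n$ and
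\[
EU_n[\varphi\otimes\varphi]\ge\beta_{n-1}^2 .
\]
\end{lemma}

\begin{proof}
The payoff of a token is $\varphi(*)$ until it finishes, and $\varphi$ of its outcome afterwards. It is nonincreasing along the chain. With Lemma~\ref{lem:RB} for $k=1$, this gives $\beta_{n-1}\ge\beta_n$.

Use the realization above with $k=2$. After two steps, each token is at the first element of its chain. For each token, introduce a solo version that starts there, uses the same chain, and is offered \emph{all} of $W_3,\dots,W_n$. A token never overtakes its solo version. If it is strictly behind, it can at most catch up in one step. If the two are level and the token advances, so does the solo version.

With primes denoting the solo results, it follows that $\varphi(\Omega_1)\varphi(\Omega_2)\ge\varphi(\Omega_1')\varphi(\Omega_2')$. Given $W=(W_3,\dots,W_n)$, the solo results are i.i.d. Each is unconditionally distributed as the result of a single token after $n-1$ steps. Hence
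\[
EU_n[\varphi\otimes\varphi]\ge E\big[E\{\varphi(\Omega_1')\mid W\}^2\big]\ge\beta_{n-1}^2.\qedhere
\]
\end{proof}

\section{Derivation of the Exact Variance Formula}\label{sec:derivation}

\subsection{Comparison in each sample}

\begin{lemma}\label{lem:path}
For every $\varphi$ and every sample,
\[
\frac n{n-1}\,\hG_\varphi\le\hV_\varphi\le\Big(1+\frac1{R\vee1}\Big)\hG_\varphi ,
\]
and
\begin{equation}\label{eq:identity}
\hT^2-U_n[\varphi\otimes\varphi]=\hV_\varphi+\delta_1\varphi_1\{\varphi_1-\varphi(*)\}\prod_{l=2}^n\Big(1-\frac{2\delta_l}l\Big).
\end{equation}
The last term vanishes if $R\ge2$, and also if $\varphi$ is an indicator with $\varphi(*)=1$.
\end{lemma}

\begin{proof}
Let $G_m$ and $V_m$ be \eqref{eq:Gphi} and \eqref{eq:Vphi} computed from ranks $1,\dots,m$. Then $G_1=V_1=0$, and a loss changes neither quantity. If $m\ge2$ and $\delta_m=1$, then with $z=(\varphi_m-\theta_{m-1})^2/m^2$,
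\[
G_m=\Big(1-\frac1m\Big)^2G_{m-1}+\Big(1-\frac1m\Big)z,\qquad
V_m=\Big(1-\frac2m\Big)V_{m-1}+z .
\]
Because $(1-\frac1m)^2(1-\frac1{m-1})=(1-\frac1m)(1-\frac2m)$, induction gives $G_m\le(1-1/m)V_m$. For the upper bound, compare the two sums term by term. We have $1-2/l\le(1-1/l)^2$, and only ranks $m>R\vee1$ contribute.

If $m\ge2$ and $\delta_m=1$, then
\[
\theta_m^2=\Big(1-\frac2m\Big)\theta_{m-1}^2+\frac2m\varphi_m\theta_{m-1}+z .
\]
By \eqref{eq:Urec}, $\theta_m^2-U_m[\varphi\otimes\varphi]$ therefore obeys the same recursion as $V_m$. Its value at $m=1$ is $\delta_1\varphi_1\{\varphi_1-\varphi(*)\}$. This proves \eqref{eq:identity}. If $R\ge2$, the factor with $l=2$ is zero.
\end{proof}

In the Kaplan--Meier case $\hV_\varphi=\hV$, so Theorem~\ref{thm:main}(a) is proved. No assumption on the distribution of the data was used.

\subsection{The two-sided bound}

Let $\varphi$ be an indicator. Replacing $\varphi$ by $1-\varphi$ changes none of $\hG_\varphi$, $\hV_\varphi$ and $\Var\hT$, so assume $\varphi(*)=1$. Write $U=U_n[\varphi\otimes\varphi]\in[0,1]$. Lemmas~\ref{lem:pos} and~\ref{lem:path} give
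\begin{equation}\label{eq:lower}
\frac n{n-1}E\hG_\varphi\le E\hV_\varphi=E\hT^2-EU\le\Var\hT-(\beta_{n-1}^2-\beta_n^2)\le\Var\hT .
\end{equation}

A token has payoff $0$ only if its chain stops in $\{\varphi=0\}$. Hence $E\hT\ge\theta$ at every sample size, by Lemma~\ref{lem:chain}. By Lemma~\ref{lem:RB}, $E(U;R\ge2)$ is at most the probability that two tokens both finish in $\{\varphi=1\}$. Their chains are independent, so this is at most $\theta^2$. Consequently,
\begin{equation}\label{eq:upper}
E\hT^2-E(U;R\ge2)\ge E\hT^2-\theta^2=E(\hT-\theta)^2+2\theta(E\hT-\theta)\ge E(\hT-\theta)^2 .
\end{equation}
This proves Theorem~\ref{thm:main}(b) and the indicator case of Theorem~\ref{thm:general}(a).

For Theorem~\ref{thm:main}(c), suppose that a loss precedes a failure with positive probability. Then, for some $x$, losses with $\xi<x$ and failures with $\xi>x$ both have positive probability. The first $n-1$ subjects may be such losses and the last such a failure. Thus $\beta_{n-1}>\beta_n$, and \eqref{eq:lower} is strict. Otherwise, $n\hS=n-|\mathcal F|$ is binomial and $\hG=\hS(1-\hS)/n$, which gives equality.

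\subsection{Uniqueness and higher-order functionals}

\begin{lemma}\label{lem:unique}
If a symmetric statistic $W$ satisfies $|EW|\le cP(R<k)$ for all distributions, then $W=0$ in every sample with $R\ge k$.
\end{lemma}

\begin{proof}
Fix such a sample, and let $z_1,\dots,z_L$ be the distinct data values of its failures and losses. Any positive probabilities $p_1,\dots,p_L,y$ for these values and for a survivor, summing to one, arise under (A1) and (A2). To see this, take the discrete hazards
\[
\frac{P(\text{failure at }x\text{ with a given mark})}{P(X\ge x)}\qquad\text{and}\qquad
\frac{P(\text{loss at }x)}{P(X\ge x)-P(\text{failure at }x)}
\]
for $(T,M)$ and for $C$, and put the remaining mass of $T$ and of $C$ beyond $t$.

Both $EW$ and $P(R<k)$ are homogeneous polynomials of degree $n$ in $(p_1,\dots,p_L,y)$. The assumed inequality therefore extends to the whole positive orthant. Its right-hand side has degree less than $k$ in $y$. Letting $y\to\infty$ shows that every monomial of $EW$ of degree at least $k$ in $y$ has coefficient zero. By symmetry, one of these coefficients is a positive multiple of the value of $W$ in the given sample.
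\end{proof}

Applied to $W-\hV$, the lemma gives uniqueness in Theorem~\ref{thm:main}(d). For the case $c=0$, let $T=t$, and let $C=0$ with probability $p$ and $C=\infty$ otherwise. Then $\Var\hS=p^n-p^{2n}$. The expectation of a statistic is a polynomial in $p$ of degree at most $n$, so none is unbiased.

We turn to Theorem~\ref{thm:general}(b). The bias bound is trivial if $y=0$. If $y>0$, the terminal outcomes of the $k$ chains are independent copies of $O_1$, by Lemma~\ref{lem:chain}. They equal $\Omega_1,\dots,\Omega_k$ unless some token is unfinished, which has probability at most $P(R<k)$. Lemma~\ref{lem:RB} gives the bound, and Lemma~\ref{lem:unique} gives uniqueness.

The bias in (c) is $(EU_n[\psi])^2-EU_n[\psi^{(2)}]$. By (b), these two terms differ from $\Psi^2$ by at most $2P(R<k)$ and $P(R<2k)$, respectively. Finally, (c) with $k=1$ and \eqref{eq:identity} give the first claim of (a). This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.\qed

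\section{Full Description of the Bias of Greenwood's Estimator}\label{sec:full}

\subsection{Arbitrary censoring times}

We now drop (A2). With fixed censoring times, two tokens draw these times without replacement, and the conclusion $E\hU\ge(E\hS)^2$ of Lemma~\ref{lem:pos} can fail. We show that the shortfall is always covered by the gap between $\hV$ and $\hG$.

\begin{theorem}[Underestimation for every censoring design]\label{thm:fixed}
Assume (A1) only. Then
\[
\boxed{\;E\hG\le\Var\hS,\;}
\]
and the inequality is strict unless $\Var\hS=0$. Moreover,
\[
\frac n{n-1}\,E\hG\le E\hV\le E(\hS-S)^2\le E\hV^+ .
\]
\end{theorem}

\begin{proof}
Since $\Var\hS\ge E\Var(\hS\mid C_1,\dots,C_n)$, it suffices to treat fixed censoring times. This includes strictness: if the conditional variance vanishes almost surely, the conditional inequality gives $E\hG=0$.

\emph{A Markov chain.} Let $c_1\le\dots\le c_n$ be the censoring times truncated at $t$. For $l=1,\dots,n$, follow-up consists of a \emph{failure step} over $(c_{l-1},c_l]$, the first interval being $[0,c_1]$, and then a \emph{removal step} in which subject $l$ leaves, whether alive or not. A \emph{stage} is the start or the end of a step. At a given stage, let $r$ be the number of subjects not yet removed, and $Y$ the number of those still alive.

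Given the past values of $Y$, the living form a uniformly random subset of the $r$ subjects, by exchangeability. Hence $Y$ is a Markov chain started at $n$. A removal step lowers $Y$ by one with probability $Y/r$. A failure step takes $Y=m$ to $m'\sim\Bin(m,p)$, where $p$ is the conditional probability of surviving the interval. By \eqref{eq:rank}, a failure step from $m\ge2$ multiplies the running values of $\hS$ and $\hU$ by
\begin{equation}\label{eq:factors}
\frac{m'}m\qquad\text{and}\qquad\frac{m'(m'-1)}{m(m-1)},
\end{equation}
and adds $1/m'-1/m$ to $\hH$ if $m'\ge1$. From $m=1$, both factors are $m'$.

At a stage with $r\ge2$, let $x_1\ge\dots\ge x_r$ be the probabilities that the remaining subjects, if alive now, stay alive until their removal. Put
\begin{equation}\label{eq:s}
\bar x=\frac1r\sum_ix_i,\qquad s=\Big\{\frac{\sum_i(x_i-\bar x)^2}{r(r-1)}\Big\}^{1/2},\qquad\text{so that}\qquad
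\bar x^2-s^2=\frac{\sum_{i\ne j}x_ix_j}{r(r-1)} .
\end{equation}
In particular, $rs^2=r^{-1}\sum_ix_i^2-(\bar x^2-s^2)\le\bar x$.

Let $\sigma$ be the first stage with $Y\le1$. Let $D$ be the event that $Y_\sigma=1$ and that $\sigma$ is reached by a failure step. Appendix Lemma~\ref{lem:back} shows that $\varepsilon=E(\hS_\sigma s_\sigma;D)$ satisfies
\begin{equation}\label{eq:shortfall}
E\hV\le\Var\hS+\varepsilon^2,\qquad 0\le\varepsilon\le E\hS-S .
\end{equation}

\emph{Covering the shortfall.} While $Y\ge1$, put $\kappa=1/Y-\hH$. This starts at $1/n$ and is unchanged by failure steps. It increases by $1/\{m(m-1)\}$ when a removal lowers $Y$ from $m\ge2$. Since $\kappa\le1/m$ before that removal, it multiplies $1/\kappa$ by at most $(m-1)/m$. A removal step from $Y=m\ge2$ therefore multiplies $1/\kappa$, in conditional expectation, by at most
\[
1-\frac mr+\frac mr\cdot\frac{m-1}m=\frac{r-1}r .
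\]
Define $N=1/(r\kappa)$ if $Y\ge1$, and $N=0$ otherwise. Stopped at $\sigma$, this is a supermartingale that starts at $1$. Hence $\nu=E(N_\sigma;D)\le1$.

On $D$, a failure of rank $2$ has occurred, so $\hU=0$. The final value of $\hV-\hG$ is then $\hS_\sigma^2\kappa_\sigma$ if the last subject does not fail, and $0$ otherwise. Its conditional expectation is $\hS_\sigma^2\kappa_\sigma\bar x_\sigma$. Off $D$ we still have $\hV\ge\hG$. The Cauchy--Schwarz inequality now gives
\[
\varepsilon^2\le E(N_\sigma;D)\,E(\hS_\sigma^2\kappa_\sigma r_\sigma s_\sigma^2;D)\le\nu\,E(\hV-\hG).
\]
Together with \eqref{eq:shortfall},
\[
E\hG+(1-\nu)\,E(\hV-\hG)\le\Var\hS .
\]
If $E\hG=0$, strictness is clear. If $E\hG>0$, then $E(\hV-\hG)>0$ by Lemma~\ref{lem:path}, and some failure step with $p<1$ is entered with $Y\ge2$ with positive probability. All subjects may fail in that step, which sends $N$ to $0$, while $N$ is unchanged otherwise. So $\nu<1$, and the inequality is strict.

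\emph{Mean squared error.} By \eqref{eq:shortfall}, $E\hV\le\Var\hS+(E\hS-S)^2=E(\hS-S)^2$. By \eqref{eq:factors}, a failure step multiplies the expectation of $\hU\mathbf 1\{Y\ge2\}$ by $p^2$, and a removal step does not increase it. Stopping after the failure step that reaches $t$ gives $E(\hU;R\ge2)\le S^2$; if there is no such step, then $R=0$. Since $E\hS\ge S$, the calculation \eqref{eq:upper} applies.
\end{proof}

\begin{remark}[Limits of the inequalities]
(i) The factor $1-1/n$ in the comparison with the variance needs (A2). Let $n=2$, $c_1<c_2=t$, $P(T>c_1)=1/2$ and $S=0$. Then $(\hS,\hG)=(1/2,1/8)$ with probability $1/4$, and both vanish otherwise. Hence $E\hG/\Var\hS=2/3$.

(ii) Predictable censoring in the counting-process sense cannot replace (A1). Let $n=2$, let $T$ be continuous with $S=0$, and end the study at the first failure. Then $\hS=1/2$ and $\hG=1/8$ almost surely.

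(iii) The sign statement in Theorem~\ref{thm:general}(a) does not extend to restricted means. Let $T=t/2$ with probability $2/n$ and $T=0$ otherwise. Let $C$ be $t/4$ or $\infty$ with equal probabilities, and take $\varphi=(T\wedge t)/t$ with $\varphi(*)=1$. Write $A$ for the number of losses, $B$ for the number of failures at $t/2$, and $I=\mathbf 1\{B=0\}$. Then
\[
2n\hT=A+B+AI,\qquad 4n^2\hG_\varphi=(A+B+3AI)\{1-(A+B)/n\}.
\]
The pair $(A,B)$ converges, with all moments, to independent Poisson variables with mean $1$. So $4n^2\Var\hT\to2+2e^{-1}-e^{-2}$, whereas $4n^2E\hG_\varphi\to2+3e^{-1}$.
\end{remark}

\subsection{Size of the bias}

Assume (A2) again, with $y>0$. Let $q(v)$ be the probability that a subject is a failure given $1-\xi=v$, and put
\[
h=\int_y^1\frac{q(v)}{v^2}\,dv,\qquad J=\int_y^1\frac{q(v)}{v^3}\,dv .
\]
For absolutely continuous lifetimes these are the quantities $h(t)$ and $J(t)$ of \citet{Rod24}.

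\begin{theorem}[Uniform bias bounds]\label{thm:size}
There is an absolute constant $K$ such that, under (A1) and (A2) and whenever $\mu\ge2$,
\begin{gather*}
E\hV\le\Var\hS\le E(\hS-S)^2\le(1+K\mu^2e^{-\mu})\,E\hV,\\
\frac n{n-1}\,E\hG\le\Var\hS\le\Big(1+\frac1\mu+\frac K{\mu^2}\Big)E\hG .
\end{gather*}
For fixed distributions with $y>0$,
\[
n^2(\Var\hS-E\hG)\longrightarrow S^2(J-h^2/2).
\]
\end{theorem}

The proof is in Section~\ref{app:size}. The coefficient of $1/\mu$ cannot be lowered, as uncensored data with $S$ close to $1$ show.

\section{Discussion}\label{sec:discussion}

Formula \eqref{eq:V} uses the same counts as Greenwood's formula and is no harder to compute. It always lies between $n\hG/(n-1)$ and $2\hG$. Its advantage is that a relative bias of order up to $1/\mu$ is replaced by an exponentially small one. By Theorem~\ref{thm:main}(a), $\hV-\hG=O_p(n^{-2})$ when $y>0$, so the central limit theorem of \citet{Rod26} for $\hG$ holds unchanged for $\hV$.

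The results concern expectations at a fixed time. They do not assert that $\hV$ has smaller mean squared error than $\hG$, or that Wald intervals based on it attain their nominal level. Like $\hG$, it is zero when no failure has been observed.

Three questions remain open here. We have not determined the largest possible value of $E\hG/\Var\hS$ over fixed designs of size $n$. Theorem~\ref{thm:general} is proved only under i.i.d.\ censoring. Finally, delayed entry and general multi-state models have risk sets that can grow, and the comparison with Greenwood's formula would need a different argument there.

\section{Appendix}

\subsection{The shortfall under fixed censoring times}

We use the notation of the proof of Theorem~\ref{thm:fixed}.

\begin{lemma}\label{lem:back}
The number $\varepsilon=E(\hS_\sigma s_\sigma;D)$ satisfies $E\hU\ge(E\hS)^2-\varepsilon^2$ and $\varepsilon\le E\hS-S$.
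\end{lemma}

\begin{proof}
We bound $E\hU$ from below by a product of two monotone sequences, using backward induction over the stages. Primed quantities refer to the stage \emph{before} a step, and unprimed ones to the stage after it. For a removal step, $r$ is the number of subjects before the step. Terms with coefficient zero are omitted.

\emph{Step 1: recursions.} Given $Y=m$ at a stage, let $f_m$ and $a_m$ be the expected products of the future factors of $\hS$ and $\hU$. Then $f_0=a_0=1$ and $f_1=a_1=\bar x$. With two subjects alive, the future product for $\hU$ is the indicator that neither fails. Thus $a_2=\bar x^2-s^2$, by \eqref{eq:s}. Let $B_j\sim\Bin(j,p)$. By \eqref{eq:factors}, a failure step gives
\begin{equation}\label{eq:fail}
x_i'=px_i,\qquad f_m'=p\,Ef_{1+B_{m-1}}\ \ (m\ge1),\qquad a_m'=p^2Ea_{2+B_{m-2}}\ \ (m\ge2).
\end{equation}
A removal step gives $x'=(1,x_1,\dots,x_{r-1})$ and
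\begin{equation}\label{eq:rem}
f_m'=\Big(1-\frac mr\Big)f_m+\frac mrf_{m-1},
\end{equation}
and likewise for $a$. Since $a_0\ge a_1\ge a_2$, these recursions show that $a_m$ is nonincreasing in $m$ at every stage.

At a stage with $r\ge2$ subjects, define
\[
b_m=\frac{(r-m)a_{m+1}+(m-1)a_m}{r-1},\qquad1\le m\le r,
\]
so that $b_1=a_2$ and $b_r=a_r$. Consider $r-1$ slots of which $m-1$ are occupied, and delete one slot at random. Then $b_m=Ea_{2+L}$, where $L$ is the number of occupied slots left. Random deletion commutes with independent thinning, so a failure step gives
\begin{equation}\label{eq:bfail}
b_m'=p^2Eb_{1+B_{m-1}} .
\end{equation}
For a removal step with $r\ge3$ and $2\le m\le r$, substitution of \eqref{eq:rem} gives
\begin{equation}\label{eq:brem}
b_m'=\Big(1-\frac mr\Big)\tilde b_m+\frac mr\tilde b_{m-1},\qquad
\tilde b_m=\frac{(r-m-1)a_{m+1}+ma_m}{r-1}.
\end{equation}
For $m\le r-1$, the weight of $a_m$ is $m/(r-1)$ in $\tilde b_m$ and $(m-1)/(r-2)$ in $b_m$. Monotonicity of $a$ therefore gives $\tilde b_m\ge b_m$. In addition,
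\begin{equation}\label{eq:b1}
\tilde b_1=\bar x^2+\frac{\sum_ix_i(1-x_i)}{(r-1)^2}\ge\bar x\Big(\bar x+\frac{1-x_1}{r-1}\Big).
\end{equation}

\emph{Step 2: two auxiliary sequences.} At every stage with $r\ge2$, put $\ell_1=\bar x-s$ and $u_1=\bar x+s$. At the last such stage we have $x=(1,x_2)$, and we put $\ell_2=u_2=x_2$. Going backwards, let $\ell$ and $u$ obey the recursions \eqref{eq:fail} and \eqref{eq:rem} of $f$ for $m\ge2$, except that in a removal step
\[
\ell_2'=\Big(1-\frac2r\Big)\ell_2+\frac2r\,\bar x,\qquad
u_2'=\Big(1-\frac2r\Big)u_2+\frac2r\,(u_2\vee\bar x).
\]
Write $\eta=u_2-\bar x$. We claim that at every stage with $r\ge2$ subjects, and for $1\le m\le r$,
\begin{gather}
\ell_1\ge\dots\ge\ell_r\ge x_r,\qquad u_1\ge\dots\ge u_r,\qquad\ell_m+u_m\ge2f_m,\label{eq:I1}\\
b_m\ge\ell_mu_m,\label{eq:I2}\\
\eta\le s-rs^2,\qquad\eta\le(1-x_1)s,\qquad r\eta\le1-x_1 .\label{eq:I3}
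\end{gather}
At the last such stage, $\ell_1=f_2=b_1=b_2=x_2$, $u_1=1$ and $\eta=-s=-(1-x_2)/2$, so the claims hold. We will also use
\begin{equation}\label{eq:range}
s\le\bar x-\min_ix_i,\qquad s\le x_1-\bar x .
\end{equation}
These follow from the identity in \eqref{eq:s}, applied to the nonnegative numbers $x_i-\min_jx_j$ and $x_1-x_i$.

\emph{Step 3: failure steps.} Here $\ell$ and $u$ obey the recursion of $f$ for all $m\ge1$. Claim \eqref{eq:I1} is preserved because $B_{m-1}$ is stochastically increasing in $m$. Claim \eqref{eq:I2} follows from \eqref{eq:bfail} and the association inequality.

A failure step is followed by a removal step, so $x_1=1$ and $\eta\le0$. We have $x_1'=p$, $s'=ps$ and
\[
\eta'=p^2\eta+p(1-p)s .
\]
Inserting $\eta\le s-rs^2$ gives $\eta'\le s'-rs'^2$, and inserting $\eta\le0$ gives $\eta'\le(1-p)s'$. If $rs\le1$, the second bound implies $r\eta'\le1-p$. If $rs>1$, put $z=rs'\ge p$. The first bound then gives $r\eta'\le z(1-z)\le(1-z)_+\le1-p$. Thus \eqref{eq:I3} is preserved.

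\emph{Step 4: removal steps with $r\ge3$.} The induction hypothesis holds with $r-1$ subjects. Put $\gamma=(1-\bar x)/r$. Then
\[
\bar x'=\bar x+\gamma,\qquad s'^2=\gamma^2+\Big(1-\frac2r\Big)s^2 .
\]
By \eqref{eq:range}, $r\gamma\ge(1-x_1)+s$. With \eqref{eq:I3}, this gives $r\eta=(r-1)\eta+\eta\le(1-x_1)+s\le r\gamma$, so $\eta\le\gamma$. Moreover,
\begin{equation}\label{eq:sprime}
\Big(1-\frac2r\Big)s+\frac2r\gamma\le s'\le\Big(1-\frac2r\Big)s+\gamma .
\end{equation}
After squaring, the left inequality follows from convexity and the right one from $s\le r\gamma$.

We first verify \eqref{eq:I3}. We have
\[
\eta'=\Big(1-\frac2r\Big)\eta+\frac2r\eta_+-\gamma\le0,
\]
which gives its last two parts because $x_1'=1$. Using $\eta\le s-(r-1)s^2$, $\eta_+\le\gamma$ and \eqref{eq:sprime},
\[
\eta'\le s'-\gamma-\frac{(r-1)(r-2)}r\,s^2=s'-rs'^2-\frac{\bar x(1-\bar x)-(r-2)s^2}r .
\]
The last numerator is nonnegative, since $(r-2)s^2$ is the variance of $r-1$ equally weighted numbers in $[0,1]$ with mean $\bar x$. This gives the first part.

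Next, \eqref{eq:sprime} and $\eta'\le0$ give
\[
\ell_1'\ge\Big(1-\frac2r\Big)\ell_1+\frac2r\bar x\ge\ell_2'\ge\ell_2,\qquad u_1'\ge\bar x'\ge u_2'\ge u_2 .
\]
For $m\ge3$, the new values are convex combinations of those at $m-1$ and $m$. Both sequences therefore remain nonincreasing, and $\ell_r'=\ell_{r-1}\ge x_r'$. The bound $\ell_m'+u_m'\ge2f_m'$ is an equality for $m=1$. It follows by linearity for $m\ge3$, and from $\bar x+(u_2\vee\bar x)\ge2f_1$ for $m=2$. This proves \eqref{eq:I1}.

Claim \eqref{eq:I2} is an equality for $m=1$. For $m\ge3$, it follows from \eqref{eq:brem}, $\tilde b\ge b$ and the association inequality. For $m=2$, \eqref{eq:b1} and $(r-1)\eta\le1-x_1$ give $\tilde b_1\ge\bar x\,(u_2\vee\bar x)$. Hence
\[
b_2'\ge\Big(1-\frac2r\Big)\ell_2u_2+\frac2r\,\bar x\,(u_2\vee\bar x)\ge\ell_2'u_2',
\]
where the association inequality applies because $\bar x\ge\ell_2$ and $u_2\vee\bar x\ge u_2$. The induction is complete.

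\emph{Step 5: conclusion.} Put $\varepsilon_m=f_m-\ell_m$. Then $\varepsilon_1=s$. For $m\ge2$, $\varepsilon_m$ obeys the recursions of $f_m$, except that a removal from $Y=2$ to $Y=1$ contributes zero. Unrolling these recursions up to $\sigma$ shows that $\varepsilon_n=\varepsilon$ at the initial stage. At that stage $f_n=E\hS$, $b_n=E\hU$ and $\ell_n\ge x_n\ge S\ge0$. Thus $\varepsilon\le E\hS-S$, and
\[
E\hU\ge\ell_nu_n\ge\ell_n(2f_n-\ell_n)=f_n^2-\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Uniform bias bounds}\label{app:size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The lower bounds are in Theorem~\ref{thm:main}. The case $y=1$ is trivial, so let $y<1$. The absolute constant $K$ may change from line to line.

Put $v_i=1-\xi_i$ and $Y(v)=\#\{i:v_i\le v\}$. Subject $i$ has rank $Y(v_i)$, and $R=Y(y)$. For fixed distributions, $Y(v)/n\to v$ uniformly, almost surely. So \eqref{eq:rank} and the law of large numbers give $\log\hS\to-\int_y^1q(v)v^{-1}dv$. Since $E\hS\to S$ by Theorem~\ref{thm:general}(b),
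\begin{equation}\label{eq:S}
S=\exp\Big\{-\int_y^1\frac{q(v)}v\,dv\Big\}.
\end{equation}

We use the following coupling. Fix $v\ge y$. Given $Y(v)=k<n$, the $n-k$ subjects with $v_i>v$ are i.i.d. Move one of them, chosen at random, into the group with $v_i\le v$. The others then have their conditional law given $Y(v)=k+1$, and each of their ranks has risen by $0$ or $1$. Let $\hU(v)$ be the product for $\hU$ in \eqref{eq:rank} over the failures with $v_i>v$. The coupling shows that $E\{\hU(v)\mid Y(v)=k\}$ and $E(\hS\mid R=k)$ are nondecreasing in $k$.

\emph{Step 1: an upper bound for $E\hU$.} Let $A(v)=E\hU(v)$. As $v$ decreases, each of the $Y(v)$ remaining subjects fails at rate $q(v)/v$, and a failure removes the fraction $\{2/Y(v)\}\wedge1$ of the product. So $A$ is absolutely continuous, $A(1)=1$, and for almost every $v$ the association inequality gives
\[
A'(v)=\frac{q(v)}vE[\hU(v)\{Y(v)\wedge2\}]\ge\frac{q(v)}v\,A(v)\,E\{Y(v)\wedge2\}.
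\]
Integration and \eqref{eq:S} yield $E\hU=A(y)\le S^2e^I$, where $I=\int_y^1q(v)v^{-1}E\{2-Y(v)\}_+\,dv$. Now $E\{2-Y(v)\}_+\le(2+nv)e^{1-nv}$, and $x(2+x)e^{-x}$ decreases for $x\ge2$. Hence $I\le(h/n)\,\mu(2+\mu)e^{1-\mu}$. As $h/n\le1/\mu$, this is bounded, and
\begin{equation}\label{eq:Ubound}
E\hU-S^2\le K\mu^2e^{-\mu}\,S^2h/n .
\end{equation}

\emph{Step 2: a lower bound for $E\hG$.} Suppose subject $n$ is a failure with $v_n=v$. Its rank $m$ is distributed as $1+\Bin(n-1,v)$, so $Em^2\le5(nv)^2$. Let $\hS'$ and $R'$ be computed from the other subjects. Then $\hS\ge\hS'(m-1)/m$. If $R'\ge1$, then $m\ge2$, and this subject contributes at least $\hS'^2/(2m^2)$ to $\hG$. By association,
\[
E(\hS';R'\ge1)\ge E\hS'\,P(R'\ge1)\ge S(1-e^{1-\mu})\ge S/2 .
\]
By the Cauchy--Schwarz inequality, the expected contribution is at least $S^2/\{40(nv)^2\}$. Integrating against $nq(v)\,dv$ gives $E\hG\ge S^2h/(40n)$. With \eqref{eq:upper} and \eqref{eq:Ubound},
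\[
E(\hS-S)^2\le E\hS^2-S^2=E\hV+(E\hU-S^2)\le(1+K\mu^2e^{-\mu})\,E\hV .
\]

\emph{Step 3: comparison of $E\hV$ and $E\hG$.} Let $g_k=E(\hG\mid R=k)$, so that $g_n=0$. Put $\omega(0)=3/2$ and $\omega(k)=1/\{k(k+1)\}$ for $k\ge1$. In the coupling with $v=y$, $\hS$ does not decrease, and each failure is retained with probability $(n-k-1)/(n-k)$. If $\hS>0$, a failure has rank $m>k\vee1$. If it is retained, its term in $\hH$ is multiplied by at least $(m-1)/(m+1)\ge\omega(k+1)/\omega(k)$. Therefore $g_k/\{(n-k)\omega(k)\}$ is nondecreasing for $0\le k<n$.

Let $B\sim\Bin(n-1,y)$. Since $(n-k)P(R=k)$ is proportional to $P(B=k)$, the association inequality for the weights $\omega(k)P(B=k)$ gives
\[
E\Big(\frac{\hG}{R\vee1}\Big)\le\frac{E\{\omega(B)/(B\vee1)\}}{E\omega(B)}\,E\hG .
\]
Write $\pi_j(k)=\{(k+1)\cdots(k+j)\}^{-1}$. The binomial theorem gives $E\pi_j(B)\le\mu^{-j}$. Since $\omega(k)/(k\vee1)\le\pi_3(k)+K\pi_4(k)$, the numerator is at most $\mu^{-3}+K\mu^{-4}$. Since $\omega\ge\pi_2$, Jensen's inequality shows that the denominator is at least $1/\{(\mu+1)(\mu+2)\}$. Theorem~\ref{thm:main}(a) now gives
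\[
E\hV\le\Big(1+\frac1\mu+\frac K{\mu^2}\Big)E\hG .
\]
Together with Step 2, this proves the uniform bounds.

\emph{Step 4: fixed distributions.} On $\{R\ge ny/2\}$, every $m\in\mathcal F$ exceeds $ny/2$. Expanding the product in $\hV=\hS^2[1-\prod_{m\in\mathcal F}\{1-(m-1)^{-2}\}]$ gives, uniformly on this event,
\[
n^2(\hV-\hG)=\hS^2\Bigg[\sum_{m\in\mathcal F}\frac{n^2}{m(m-1)^2}-\frac12\Big\{\sum_{m\in\mathcal F}\frac n{(m-1)^2}\Big\}^2\Bigg]+O(n^{-1}).
\]
The right-hand side is bounded on this event and converges almost surely to $S^2(J-h^2/2)$. The complementary event has exponentially small probability, and $0\le\hV-\hG\le1$ everywhere. Finally, $\Var\hS-E\hV$ is exponentially small by Theorem~\ref{thm:main}(b). Bounded convergence gives the stated limit.
\end{proof}

\begin{thebibliography}{99}\setlength{\itemsep}{1pt}

\bibitem[Andersen et~al.(1993)]{ABGK93}
Andersen, P.~K., \O.~Borgan, R.~D. Gill, and N.~Keiding (1993). \emph{Statistical Models Based on Counting Processes}. New York: Springer.

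\bibitem[Borkowf(2005)]{Bor05}
Borkowf, C.~B. (2005). A simple hybrid variance estimator for the Kaplan--Meier survival function. \emph{Statistics in Medicine} 24, 827--851.

\bibitem[Chen et~al.(1982)]{CHL82}
Chen, Y.~Y., M.~Hollander, and N.~A. Langberg (1982). Small-sample results for the Kaplan--Meier estimator. \emph{Journal of the American Statistical Association} 77, 141--144.

\bibitem[Efron(1967)]{Efron67}
Efron, B. (1967). The two sample problem with censored data. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Volume 4, 831--853.

\bibitem[Fay et~al.(2026)]{Fay26}
Fay, M.~P., A.~Mateja, and M.~C. Grieco (2026). Comparing two survival functions at a fixed timepoint. arXiv:2607.28929.

\bibitem[Fern\'andez and Rivera(2020)]{FR20}
Fern\'andez, T. and N.~Rivera (2020). Kaplan--Meier V- and U-statistics. \emph{Electronic Journal of Statistics} 14, 1872--1916.

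\bibitem[Gill(1980)]{Gill80}
Gill, R.~D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124. Amsterdam: Mathematisch Centrum.

\bibitem[Goldie and Rogers(1984)]{GR84}
Goldie, C.~M. and L.~C.~G. Rogers (1984). The $k$-record processes are i.i.d. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 67, 197--211.

\bibitem[Goodman(1960)]{Goodman60}
Goodman, L.~A. (1960). On the exact variance of products. \emph{Journal of the American Statistical Association} 55, 708--713.

\bibitem[Greenwood(1926)]{Gre26}
Greenwood, M. (1926). \emph{The Natural Duration of Cancer}. Reports on Public Health and Medical Subjects 33. London: His Majesty's Stationery Office.

\bibitem[Halmos(1946)]{Halmos46}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

\bibitem[Kaplan and Meier(1958)]{KM58}
Kaplan, E.~L. and P.~Meier (1958). Nonparametric estimation from incomplete observations. \emph{Journal of the American Statistical Association} 53, 457--481.

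\bibitem[Klein(1991)]{Klein91}
Klein, J.~P. (1991). Small sample moments of some estimators of the variance of the Kaplan--Meier and Nelson--Aalen estimators. \emph{Scandinavian Journal of Statistics} 18, 333--340.

\bibitem[Lee and Whiteley(2018)]{LW18}
Lee, A. and N.~Whiteley (2018). Variance estimation in the particle filter. \emph{Biometrika} 105, 609--625.

\bibitem[Peto et~al.(1977)]{Peto77}
Peto, R., M.~C. Pike, P.~Armitage, et~al. (1977). Design and analysis of randomized clinical trials requiring prolonged observation of each patient. II. Analysis and examples. \emph{British Journal of Cancer} 35, 1--39.

\bibitem[Rodenkirchen(2024)]{Rod24}
Rodenkirchen, J. (2024). Quantifying the uncertainty of uncertainty -- extending Greenwood's formula to variances. arXiv:2406.07994, revised version.

\bibitem[Rodenkirchen(2026)]{Rod26}
Rodenkirchen, J. (2026). First-order asymptotics of Greenwood's variance estimator. arXiv:2611.41204.

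\bibitem[Wang(2008)]{Wang08}
Wang, J. (2008). Small-sample studies on right censored data with discrete failure times. \emph{Annals of the Institute of Statistical Mathematics} 60, 427--440.

\end{thebibliography}

\end{document}
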